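# Worst-Case Transition Times of CSMA Networks with Non-Exponential Packet Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The throughputs of an idealized CSMA network depend on the packet-length distribution only through its mean. We determine how far this insensitivity extends to the transition times between dominant activity states, which govern temporal starvation. Back-off times are exponential with rate $\nu$, and the packet length $\ell$ has any unit-mean law on a fixed compact subinterval of $(0,\infty)$. With exponential packets, a barrier of height $d+1$ is known to produce the exponent $d$. We prove that on every interference graph the transition time lies, in probability and up to constants, between $\nu^d$ and $\nu^d\Lambda$, where
$$\Lambda=\frac1\nu\int_1^\nu\Big(1-\mathbb E\cos\omega\ell+\frac{\omega^2}{\nu^2}\Big)^{-3/2}d\omega .$$
For each $d\ge1$, one explicit bipartite graph attains the upper bound for all these laws. The constants depend only on the graph and the interval. Thus the order is insensitive on all graphs if and only if $\Lambda$ is bounded, and the four-cycle alone decides this. Two packet lengths never suffice, while almost every choice of three does. A uniform jitter of width $\nu^{-1/2}$ also suffices, and no law with a standard deviation of smaller order does.

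## I. Introduction and motivation

A saturated CSMA network is commonly idealized as follows. Its $n$ nodes are the vertices of an interference graph $G$, and neighbors cannot transmit together. An inactive node with no active neighbor is *unblocked*, and starts a transmission at rate $\nu$. The transmission times, or *packet lengths*, are independent copies of a random variable $\ell$ with law $F$ and unit mean. The set $X_t$ of active nodes is an independent set of $G$, with stationary distribution
$$\pi(\sigma)\propto\nu^{|\sigma|}.\tag{1}$$

Formula (1) holds for every $F$ [1], [2], [3], which justifies the use of exponential packet lengths in throughput calculations. For large $\nu$ it concentrates on the *dominant* states, the independent sets of maximum size $\alpha$. Transitions between these states can be slow, and nodes starve while they wait.

Zocca, Borst and van Leeuwaarden [4], [5] determined the transition times on complete partite graphs with exponential packet lengths. On $K_{L,L}$ the order is $\nu^{L-1}$. For a general graph, consider paths between two dominant states $x\neq y$ that add or remove one node at a time, and define the *height*
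$$d+1=\min_{\text{paths }x\to y}\ \max_{\sigma\text{ on the path}}\ (\alpha-|\sigma|).\tag{2}$$
With exponential packet lengths the mean transition time is $\nu^{d+o(1)}$; see Nardi, Zocca and Borst [6] and Zocca [7, Thm. 5.1].

Real packets have bounded lengths and often only a few sizes, so it matters whether these predictions survive a change of $F$. The closest result is due to Kai and Liew [8, Thm. 2]: the mean duration of a visit to a trap is insensitive. This does not determine the wait seen from a typical instant, since many short visits may accompany a few long ones.

We find the worst-case order of that wait for all laws supported in a fixed compact subinterval of $(0,\infty)$. It is expressed through the *slowdown factor*
$$\Lambda=\Lambda_F(\nu)=\frac1\nu\int_1^\nu\Psi(\omega)^{-3/2}d\omega,\qquad \Psi(\omega)=1-\mathbb E\cos\omega\ell+\frac{\omega^2}{\nu^2}.\tag{3}$$
For this class of laws, with orders understood in probability, our contributions are the following.

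(i) On every graph, the transition time is at least of order $\nu^d$ and at most of order $\nu^d\Lambda$. The bounds are uniform in $F$, which may therefore vary with $\nu$.

(ii) For every $d\ge1$ we construct one graph on which the order is $\nu^d\Lambda$ for every $F$. In contrast, the order on $K_{L,L}$ is always $\nu^{L-1}$ when $L\ge4$.

(iii) We deduce a necessary and sufficient condition for the order to be $\nu^d$ on all graphs.

(iv) We evaluate $\Lambda$ for jittered and for discrete packet lengths. Every power between $\nu^0$ and $\nu^1$ occurs.

Section II specifies the model and collects estimates for isolated nodes. Section III treats bipartite graphs and Section IV arbitrary graphs. Section V evaluates the slowdown factor, and Section VI concludes. Two technical proofs are given in the appendix.

## II. Model description and preliminary results

Fix $0<\ell_-\le1\le\ell_+<\infty$, and let $F$ be any unit-mean law on $[\ell_-,\ell_+]$. Except in Proposition V.2, the constants $c,C>0$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $G$ and $\ell_\pm$. We always assume that $\nu$ exceeds a constant of this kind. Write $R=R(\nu)=\nu\Lambda$.

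Let $Z_t$ consist of $X_t$ and the residual transmission times of the active nodes. This is a Markov process with stationary law [1], [2], [3]
$$\mu(\sigma,dr)=\pi(\sigma)\prod_{i\in\sigma}\mathbb P(\ell>r_i)\,dr_i .\tag{4}$$
Let $\mu_\sigma=\mu(\cdot\mid X=\sigma)$, and note that $\pi(\sigma)\asymp\nu^{|\sigma|-\alpha}$. For dominant states $x\ne y$, the *transition time* is
$$T=\inf\{t\ge0:X_t=y\},\qquad Z_0\sim\mu_x .$$
We say that $T$ *has order* $\tau(\nu)$ if both $T/\tau$ and $\tau/T$ are tight as $\nu\to\infty$.

### A. A single node

Throughout, $\zeta,\zeta',\zeta_1,\zeta_2,\dots$ are independent unit exponentials. The activation epochs of an isolated node form a renewal process with increments distributed as $\xi=\ell+\zeta/\nu$. Put $m=\mathbb E\xi$ and $\Phi(s)=\mathbb P(\xi>s)$.

Let $u(t)$ be the density of activation epochs of a node that is inactive at time $0$, with $u(t)=0$ for $t<0$. Then
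$$u(t)=\nu e^{-\nu t}+\mathbb E\,u(t-\xi),\qquad t\ge0,\tag{5}$$
and $u(t)/\nu$ is the probability of being inactive at time $t$. Set $q=u-1/m$ on $[0,\infty)$. For fixed $F$ and $\nu$, the function $q$ decays exponentially [9, Sec. VII.2]. Wald's identity and Lorden's bound on the mean overshoot [10] give
$$\sup_{t\ge0}\Big|\int_0^tq\Big|\le C.\tag{6}$$

**Lemma II.1.** *We have $\nu\lesssim R\lesssim\nu^2$, $\int q^2\lesssim R$ and $\int q^4\lesssim\nu^3$. Moreover, for $0<\lambda\le1$,*
$$1+\lambda\int_0^\infty e^{-\lambda t}q(t)^2dt\gtrsim\sqrt{\lambda R}.$$

The proof is in Appendix A. The next lemma, proved in Appendix B, compares the time to the next activation of an inactive node with that of a stationary node.

**Lemma II.2.** *Let $W=[-2\ell_+,2\ell_+]$. For measurable $g:\mathbb R\to[0,1]$ put*
$$\mathcal E(g)=\mathbb E\int\big(g(s+\xi)-g(s)\big)^2\,\mathbf 1\{s,s+\xi\in W\}\,ds .$$
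*Then*
$$\Big|\mathbb E\,g(\zeta/\nu)-\frac1m\int_0^\infty g(s)\Phi(s)\,ds\Big|\lesssim\sqrt{R\,\mathcal E(g)}+e^{-c\nu}.$$

### B. Escape times

Let $H_L$ be the first time at which $L$ independent stationary isolated nodes are all inactive.

**Proposition II.3.** *For $t\ge1$ we have $\mathbb P(H_2\le t)\lesssim\sqrt{t/R}$. For fixed $L\ge4$ and $t>0$ we have $\mathbb P(H_L>t)\lesssim\nu^{L-1}/t$.*

*Proof.* The process regenerates at $H_L$, so $(\nu m)^{-L}=\mathbb E\,(u(t-H_L)/\nu)^L$ for all $t\ge0$. Taking Laplace transforms gives
$$\frac1{\mathbb E e^{-\lambda H_L}}=\lambda\int_0^\infty e^{-\lambda t}\big(1+mq(t)\big)^Ldt .\tag{7}$$
The case $L=1$ shows that $\int e^{-\lambda t}q\ge0$. The case $L=2$ and Lemma II.1 then give $\mathbb Ee^{-\lambda H_2}\lesssim(\lambda R)^{-1/2}$. Take $\lambda=1/t$ to obtain the first claim.

For $L\ge4$, use $(1+a)^L\le1+La+C(a^2+|a|^L)$ and $|q|\le\nu$. By (6) and Lemma II.1, the right side of (7) is at most $1+C\lambda\nu^{L-1}$. Again take $\lambda=1/t$. ∎

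## III. Bipartite interference graphs

In this section $x$ and $y$ are the left and right sides of a bipartite graph.

### A. Graphs with the largest slowdown

Let $G_1=K_{2,2}$ be the four-cycle, whose height is $2$. For $d\ge2$, form $G_d$ from three disjoint copies of $K_{2,2}$ by adding $d-1$ *hubs* to each side. Each hub is joined to all nodes of the opposite side.

In $G_d$, $d\ge 2$, both sides are dominant and $\alpha=d+5$. When a path from $x$ first adds a right node, at most four nodes are active beforehand. Conversely, we can remove the left hubs, switch the three four-cycles one at a time, and add the right hubs. This keeps at least four nodes active. Hence the height is $d+1$.

**Theorem III.1.** *On $G_d$, $d\ge1$, we have for all $t\ge1$*
$$\mathbb P(T\le t)\lesssim\Big(\frac{t}{\nu^d\Lambda}\Big)^{1/2}.$$

The construction forces three independent pairs of nodes to fall silent during a single period without active hubs. Such a period typically has to last for a time of order $R$.

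*Proof.* Let $p(t)$ be the probability that a stationary four-cycle is empty at some time in $[0,t]$. Until it empties, it evolves as two isolated nodes. It is initially empty with smaller probability than two isolated nodes. Thus
$$p(t)\le\mathbb P(H_2\le t)\lesssim\sqrt{t/R},\qquad t\ge1.\tag{8}$$
Since $\pi(x)\ge c$, this proves the case $d=1$.

A four-cycle that is empty at some time in $[0,1]$ either leaves the empty state during that interval or is empty at time $1$. Therefore
$$p(1)\le(4\nu+1)\nu^{-2}.\tag{9}$$

Let $d\ge2$. An *excursion* is a maximal time interval without active hubs. Call an interval *complete* if each four-cycle is empty at some time in its closure. Before $T$, some excursion begins with the deactivation of a left hub and ends with the activation of a right hub. No right node is active at its start and no left node at its end, so it is complete.

Let $\kappa(\sigma)\le2d\nu$ be $\nu$ times the number of unblocked hubs in a hub-free state $\sigma$. By (4), excursions of the stationary process begin in $(\sigma,dr)$ with intensity $\kappa(\sigma)\mu(\sigma,dr)$. They then evolve as three independent four-cycles, stopped at rate $\kappa$. On hub-free states, $\mu$ equals $\pi_0$ times the stationary law of three independent four-cycles, where $\pi_0\asymp\nu^{1-d}$.

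Now run three independent stationary four-cycles on the whole time axis, and place marks at rate $\kappa$. Let $I$ be the intensity of marks for which the interval up to the next mark is complete. By the preceding paragraph, complete excursions have intensity $\pi_0I$. Hence
$$\mathbb P(T\le t)\le t\,\pi_0I/\pi(x).\tag{10}$$

By (9), complete intervals of length at most $1$ contribute at most $2d\nu\,p(1)^3\lesssim\nu^{-2}\lesssim1/R$ to $I$.

For the longer intervals, let $\delta_i(s)$ be the distance from $s$ to the set of times at which four-cycle $i$ is empty. Put $f=1/\max(1,\delta_1,\delta_2,\delta_3)$. On a complete interval of length $b>1$ we have $f\ge1/b$, so the integral of $f$ over it is at least $1$. The intervals are disjoint, so their intensity is at most
$$\mathbb Ef(0)=\int_1^\infty\frac{p(2b)^3}{b^2}\,db\lesssim\int_1^\infty\frac{\min\{1,(b/R)^{3/2}\}}{b^2}\,db\lesssim\frac1R .$$
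Thus (10) gives $\mathbb P(T\le t)\lesssim t/(\nu^d\Lambda)$, which implies the claim. ∎

### B. Complete bipartite graphs

The larger complete bipartite graphs of [4] do not detect the packet-length law at the level of orders.

**Proposition III.2.** *On $K_{L,L}$ with $L\ge4$, we have $\mathbb P(T>t)\lesssim\nu^{L-1}/t$.*

*Proof.* Proposition II.3 bounds the time until the network first empties. Successive entrances to the empty state then form i.i.d. cycles of mean $1/(2L\nu\pi(\emptyset))\lesssim\nu^{L-1}$. Each cycle visits $y$ with probability at least $\frac12(1-Le^{-\nu\ell_-})$. Apply Wald's identity and Markov's inequality. ∎

## IV. Arbitrary interference graphs

### A. Main result

**Theorem IV.1.** *Let $x\ne y$ be dominant states of any graph $G$, with height $d+1$. For every unit-mean law $F$ on $[\ell_-,\ell_+]$ and all $t>0$,*
$$\mathbb P(T\le t)\lesssim\frac t{\nu^d},\qquad \mathbb P(T>t)\lesssim\Big(\frac{\nu^d\Lambda}t\Big)^{1/2}+\frac1\nu .$$

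Together with Section III, this shows that $T$ has order $\nu^d\Lambda$ on $G_d$ for $d\ge1$, and order $\nu^d$ on $K_{d+1,d+1}$ for $d\ge3$. It also gives the following characterization.

**Corollary IV.2.** *Let $F$, possibly depending on $\nu$, be a unit-mean law on $[\ell_-,\ell_+]$. The following are equivalent.*

1. *$T$ has order $\nu^d$ for every graph and every pair of dominant states.*
2. *$T$ has order $\nu$ on the four-cycle.*
3. *$T$ has order $\nu^d$ on $G_d$ for some $d\ge1$.*
4. *$\Lambda$ remains bounded as $\nu\to\infty$.*

### B. Lower bound from the stationary flow

By (2), before time $T$ some node activates in a state of size at most $\alpha-d-1$. In stationarity, such activations have intensity at most
$$n\nu\,\pi(|X|\le\alpha-d-1)\lesssim\nu^{-d}.$$
Since $\pi(x)\ge c$, the first bound of Theorem IV.1 follows.

### C. Upper bound by comparison with isolated nodes

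The process $Z$ is not reversible. As in the potential theory of non-reversible chains [11], we control a hitting time through a symmetric energy.

Fix $\lambda>0$. Let $v$ be the function $1-\mathbb Ee^{-\lambda T}$ of the initial state, and put $\bar v(\sigma)=\int v\,d\mu_\sigma$. Then $\bar v(y)=0$.

Let $P_t$ be the semigroup of $Z$. The Markov property gives $1-v\ge e^{-\lambda t}P_t(1-v)$, so $v-P_tv\le\lambda t$. By stationarity,
$$\mathbb E_\mu\big(v(Z_t)-v(Z_0)\big)^2=2\int v\,(v-P_tv)\,d\mu\le2\lambda t .\tag{11}$$
We use this only at the fixed time $t_*=5\ell_+$.

**Proposition IV.3.** *For each independent set $\sigma$ there is a number $\beta(\sigma)$ such that every inclusion-maximal independent set $w\supsetneq\sigma$ satisfies*
$$|\bar v(w)-\beta(\sigma)|\lesssim\Big(\frac{\lambda\Lambda}{\nu\pi(\sigma)}\Big)^{1/2}+\frac1\nu .$$

*Proof.* Label the nodes so that $w\setminus\sigma=\{1,\dots,a\}$. The proof synchronizes these nodes one at a time.

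*Part (i): a reference process.* Put $\theta=(n+1)\nu$. Let $Y$ be the process in which the nodes of $w$ are isolated and activate at rate $\theta$, while all other nodes stay inactive. In this proof, $\xi,m,\Phi$ and $\mathcal E$ refer to the rate $\theta$. Directly from (3), $R(\theta)\lesssim R(\nu)$.

Let $L_s$ be the likelihood ratio of the dynamics of $Y$ to those of $Z$ on $(s,t_*]$, given a state at time $s$ with $X_s\subseteq w$. It vanishes if a node outside $w$ activates. Every other activation contributes a factor $n+1$, and there are at most $n(1+t_*/\ell_-)$ activations.

In the state $w$ neither process can activate a node, by maximality. In a proper subset of $w$, the total activation rate of $Y$ exceeds that of $Z$ by at least $\theta-n\nu=\nu$. Hence
$$L_s\le C\exp\Big(-\nu\int_s^{t_*}\mathbf 1\{X_t\ne w\}\,dt\Big).\tag{12}$$
By (4), the stationary law of $Y$ is at most $\mu/\pi(w)$. For stationary $Y$ and $\Delta=v(Y_{t_*})-v(Y_0)$, we conclude from (11) and (12) that
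$$\mathbb E\Delta^2\lesssim\lambda/\pi(w).\tag{13}$$

*Part (ii): shifting one node.* For $k\le a$ and $s\in[0,t_*]^k$, let $B_k(s)$ be the mean of $v(Y_{t_*})$ when each node $i\le k$ starts a transmission at time $s_i$ and the other nodes of $w$ are stationary. Set $B_k=0$ outside this cube. With $e_k$ the $k$-th unit vector, we claim that
$$\mathbb E\int_{[0,t_*]^k}\big(B_k(s+\xi e_k)-B_k(s)\big)^2\mathbf 1\{s_k+\xi\le t_*\}\,ds\lesssim\frac\lambda{\pi(w)} .\tag{14}$$

Condition the stationary process $Y$, in the Palm sense, on activations of nodes $1,\dots,k$ at times $s_1,\dots,s_k$. Let $A(s)$ be the conditional mean of $v(Y_0)$. The conditional mean of $\Delta$ is then $B_k(s)-A(s)$.

Condition further on the next activation of node $k$ being at $s_k+\xi\le t_*$. The increment $\xi$ is independent of the past, so the conditional mean of $\Delta$ becomes $B_k(s+\xi e_k)-A(s)$.

By Jensen's inequality and Campbell's formula, the integrated square of either conditional mean is at most $m^k\mathbb E[\Delta^2N_1\cdots N_k]$. Here $N_i\le C$ counts the activations of node $i$ in $[0,t_*]$. Subtracting the two means and using (13) proves (14).

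*Part (iii): synchronization.* Let $S=2\ell_++\varrho$, where $\varrho$ is independent of everything else and has density $\mathbb P(\ell>r)$ on $[0,\ell_+]$. The density of $S$ is at most $1$. Define
$$b_k=\mathbb E\,B_k(S+\zeta_1/\theta,\dots,S+\zeta_k/\theta),$$
and let $b_0$ be the stationary mean of $v(Y_{t_*})$.

A stationary node is active with probability $1-O(1/\nu)$, and its residual time is then distributed as $\varrho$. Apply this to all nodes at time $t_*$, and to node $1$ at time $2\ell_+$. We get
$$b_0=\bar v(w)+O(1/\nu),\qquad b_1=b_0+O(1/\nu).\tag{15}$$

For $2\le k\le a$, set
$$g(s)=\mathbb E\,B_k(S+\zeta_1/\theta,\dots,S+\zeta_{k-1}/\theta,\ S+s),\qquad s\in W,$$
and $g=0$ elsewhere. Note that $S+W\subseteq[0,t_*]$. Then $\mathbb Eg(\zeta/\theta)=b_k+O(e^{-c\nu})$. The time from $S$ to the next activation of a stationary node has density $\Phi/m$, so
$$\frac1m\int_0^\infty g\,\Phi=b_{k-1}+O(e^{-c\nu}).$$

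The vector $(S+\zeta_i/\theta)_{i<k}$ has density at most $\theta^{k-2}$: integrate one exponential density against the law of $S$, and bound each of the others by $\theta$. Jensen's inequality and (14) therefore give $\mathcal E(g)\lesssim\nu^{k-2}\lambda/\pi(w)$. Since $\pi(w)=\nu^a\pi(\sigma)$, Lemma II.2 yields
$$|b_k-b_{k-1}|\lesssim\Big(\frac{\lambda\Lambda}{\nu\pi(\sigma)}\Big)^{1/2}+e^{-c\nu}.\tag{16}$$

*Part (iv): a common past.* Let $\mathbb Q_s$ be the probability measure with density $\mathbf 1\{X_s=\sigma\}L_s/\pi(\sigma)$ relative to the stationary process $Z$. Let $\mathbb Q$ be its mixture over $s$ with the law of $S$.

Under $\mathbb Q_s$, the path up to time $s$ is the stationary path conditioned on $X_s=\sigma$. Thus
$$\beta(\sigma):=\mathbb E_{\mathbb Q}\,v(Z_0)$$
does not depend on $w$. From time $s$ on, the path follows $Y$ started from $\mu_\sigma$. As in (15), this gives $\mathbb E_{\mathbb Q}\,v(Z_{t_*})=b_a+O(1/\nu)$.

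By (12), every path satisfies
$$\int_0^{t_*}\mathbf 1\{X_s=\sigma\}L_s\,ds\le C\int_0^{t_*}\mathbf 1\{X_s=\sigma\}\,e^{-\nu\int_s^{t_*}\mathbf 1\{X_t=\sigma\}dt}\,ds\le\frac C\nu .$$
So $\mathbb Q$ has density at most $C/(\nu\pi(\sigma))$. Jensen's inequality and (11) now give
$$|b_a-\beta(\sigma)|\lesssim\Big(\frac\lambda{\nu\pi(\sigma)}\Big)^{1/2}+\frac1\nu .$$
Combine this with (15), (16) and $\Lambda\gtrsim1$. ∎

*Proof of the second bound of Theorem IV.1.* Take an optimal path in (2), and extend each of its states to a maximal independent set. After deleting consecutive repetitions, we obtain maximal sets $x=w_0,\dots,w_j=y$.

Each intersection $\sigma_i=w_i\cap w_{i+1}$ is a proper subset of both sets and contains a state of the original path. Hence $\pi(\sigma_i)\gtrsim\nu^{-d-1}$. Apply Proposition IV.3 to both pairs $(\sigma_i,w_i)$ and $(\sigma_i,w_{i+1})$, and sum over $i$. This gives
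$$\bar v(x)\lesssim\sqrt{\lambda\nu^d\Lambda}+1/\nu .$$
For $\lambda=1/t$, the left side is at least $(1-e^{-1})\mathbb P(T>t)$. ∎

## V. The slowdown factor

### A. Jitter

We first ask how much randomness must be added to a fixed packet length.

**Proposition V.1.** *For every unit-mean law on $[\ell_-,\ell_+]$,*
$$\Lambda\gtrsim1+\frac\nu{1+\nu^2\operatorname{Var}\ell}.$$
*The two sides have the same order when $\ell$ is uniform on $[1-\varepsilon,1+\varepsilon]$, uniformly in $0\le\varepsilon\le\frac12$.*

In the CSMA context, a standard deviation of order at least $\nu^{-1/2}$ is therefore necessary to remove the slowdown on all graphs. A uniform jitter of that size is sufficient.

*Proof.* The function $\sqrt\Psi$ is Lipschitz, and $\Psi(2\pi)\lesssim\operatorname{Var}\ell+\nu^{-2}$. Integrating near $2\pi$ gives $R\gtrsim1/(\operatorname{Var}\ell+\nu^{-2})$, and also $R\gtrsim\nu$.

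For the uniform law put $\eta^2=\varepsilon^2+\nu^{-2}$. Then $\Psi(\omega)\asymp1-\cos\omega+\min(1,\eta^2\omega^2)$ on $[1,\nu]$. Integrating over each period gives $R\lesssim\nu+\sum_{j\ge1}(\eta j)^{-2}$. ∎

### B. Fixed laws

Write $\|\cdot\|$ for the distance to the nearest integer point.

**Proposition V.2.** *Let $F$ be a fixed unit-mean law with compact support in $(0,\infty)$. Constants may now depend on $F$.*

*(a) If $\limsup_{\omega\to\infty}|\mathbb Ee^{i\omega\ell}|<1$, then $\Lambda\asymp1$. If all lengths are integer multiples of one number, then $\Lambda\asymp\nu$.*

*(b) If $\ell$ takes two values, then $\Lambda\gtrsim\log\nu$. If their ratio is badly approximable, then $\Lambda\asymp\log\nu$.*

*(c) If $F$ has atoms $a_0,a_1,a_2$ with $\|j(a_1/a_0,a_2/a_0)\|\ge cj^{-3/5}$ for all $j\ge1$, then $\Lambda\asymp1$. This condition holds for almost every pair of ratios.*

*(d) For each $\gamma\in(0,1)$ there is such a law $F$ with $\Lambda\asymp\nu^\gamma$.*

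*Proof.* Under the first condition in (a), $\Psi\ge c$ on $[1,\nu]$, so $\Lambda\asymp1$.

In the other cases $F$ has an atom $a_0$. Put $V(j)=\mathbb E\|j\ell/a_0\|^2$, and write $\omega=2\pi(j+s)/a_0$ with $|s|\le\frac12$. The atom and the triangle inequality give $1-\mathbb E\cos\omega\ell\asymp s^2+V(j)$. Integrating over $s$, we find
$$R\asymp\sum_{j\ge1}\frac1{V(j)+j^2/\nu^2}.\tag{17}$$
The ends of the range contribute $O(\nu)$, and both sides are at least $c\nu$. In the second case of (a), $V$ vanishes at some $j\ge1$. Thus $R\asymp\nu^2$ by Lemma II.1.

Suppose $F$ has exactly $k+1$ atoms, and let $\mathbf a=(a_i/a_0)_{i=1}^k$. Consider the lattice
$$\{(j/\nu,\ j\mathbf a-\mathbf p):j\in\mathbb Z,\ \mathbf p\in\mathbb Z^k\}\subset\mathbb R^{k+1},$$
which has covolume $1/\nu$. Let $M(r)$ count its nonzero points of norm at most $r$. Then (17) becomes
$$R\asymp\nu+\int_0^{1/4}M(r)\,r^{-3}dr .\tag{18}$$

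For $k=1$, the pigeonhole principle gives $M(r)\ge c\nu r^2-1$, so $R\gtrsim\nu\log\nu$. If $\|j\mathbf a\|\ge c/j$, all nonzero lattice vectors have length at least $c\nu^{-1/2}$. A packing argument then gives $M(r)\lesssim\nu r^2$. This proves (b).

For (c) it suffices to treat $k=2$, since further mass only increases $V$, up to a constant. The hypothesis makes the first minimum of the lattice at least $c\nu^{-3/8}$. By Minkowski's second theorem [12], the product of the three successive minima is $O(1/\nu)$, so the third is $O(\nu^{-1/4})$. The lattice therefore has a fundamental domain of diameter $O(\nu^{-1/4})$, and $M(r)\lesssim\nu r^3+\nu^{1/4}$. As $M(r)=0$ for $r<c\nu^{-3/8}$, (18) gives $R\lesssim\nu$. The last sentence of (c) follows from the Borel–Cantelli lemma, since $\sum j^{-6/5}<\infty$.

For (d), fix $b>2$. Put an atom at $1$ and atoms at $1+2^{-i}$, $i\ge1$, with masses proportional to $2^{-bi}$, and rescale to unit mean. If $j$ is an odd multiple of $2^i$, then $V(j)\asymp2^{-bi}$. The total contribution of these $j$ to (17) has order
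$$\min\{\nu2^{i(b/2-1)},\ \nu^24^{-i}\}.$$
Summing over $i\ge0$ gives $\Lambda\asymp\nu^{(b-2)/(b+2)}$. This exponent ranges over $(0,1)$. ∎

## VI. Conclusion and extensions

For packet lengths in a compact subinterval of $(0,\infty)$, the worst-case order of the transition time at height $d+1\ge2$ is $\nu^d\Lambda$. The graph supplies the power of $\nu$, and the packet-length law supplies a factor that can be read off from the four-cycle. Two laws with the same mean, and hence identical throughputs, can thus give starvation periods that differ by any power of $\nu$ between $0$ and $1$.

Several questions are not answered here. Our bounds concern quantiles rather than means, and their constants depend on the graph. We have not found the order on each individual graph. We have also kept back-off times exponential. With general frozen back-off counters, the counters of blocked nodes carry additional memory, which the comparison in Section IV does not control.

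## References

[1] D. Y. Burman, J. P. Lehoczky and Y. Lim, "Insensitivity of blocking probabilities in a circuit-switching network," *J. Appl. Probab.*, vol. 21, 1984.

[2] S. C. Liew, C. H. Kai, H. C. Leung and P. Wong, "Back-of-the-envelope computation of throughput distributions in CSMA wireless networks," *IEEE Trans. Mobile Comput.*, vol. 9, 2010.

[3] P. M. van de Ven, S. C. Borst, J. S. H. van Leeuwaarden and A. Proutière, "Insensitivity and stability of random-access networks," *Perform. Eval.*, vol. 67, 2010.

[4] A. Zocca, S. C. Borst and J. S. H. van Leeuwaarden, "Mixing properties of CSMA networks on partite graphs," arXiv:1209.2859, 2012.

[5] A. Zocca, S. C. Borst and J. S. H. van Leeuwaarden, "Slow transitions, slow mixing and starvation in dense random-access networks," arXiv:1403.3325, 2014.

[6] F. R. Nardi, A. Zocca and S. C. Borst, "Hitting time asymptotics for hard-core interactions on grids," *J. Stat. Phys.*, vol. 162, 2016.

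[7] A. Zocca, "Temporal starvation in multi-channel CSMA networks: an analytical framework," arXiv:1808.03602, 2018.

[8] C. H. Kai and S. C. Liew, "Temporal starvation in CSMA wireless networks," arXiv:1009.3415, 2010.

[9] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[10] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

[11] A. Gaudillière and C. Landim, "A Dirichlet principle for non reversible Markov chains and some recurrence theorems," *Probab. Theory Related Fields*, vol. 158, 2014.

[12] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*. Springer, 1959.

[13] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[14] S. R. S. Varadhan, "Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 31, 1995.

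[15] P. Mathieu, "Carne–Varopoulos bounds for centered random walks," *Ann. Probab.*, vol. 34, 2006.

## Appendix

### A. Proof of Lemma II.1

Let $\varphi(\omega)=\mathbb Ee^{i\omega\xi}$, $D=1-\operatorname{Re}\varphi$ and $J=\operatorname{Im}\varphi$. Since $\sqrt{2D(\omega)}=\|1-e^{i\omega\xi}\|_{L^2}$, the function $\sqrt D$ is even, subadditive and Lipschitz. Also
$$|J|\le\sqrt{2D},\qquad 1-C\sqrt D\le J'\le2 .$$

We have $D(\omega)\ge1-(1+\omega^2/\nu^2)^{-1/2}$. Together with the triangle inequality in $L^2$, this gives $D\asymp\Psi$ on $(0,\nu]$. Since $\mathbb P(\ell_-\le\xi\le3)\ge\frac13$, we also have $D(\omega)\gtrsim\omega^2$ on $[0,1]$.

*Resonances.* Choose a constant $r_0>0$ such that $J'\ge\frac12$ wherever $\sqrt D\le r_0$, and such that $\sqrt D>r_0$ at $1$ and on $[\nu/2,\infty)$. Choose a constant $h\in(0,1]$ such that $\sqrt D$ varies by at most $r_0/2$ over a distance $h$. Let
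$$\mathcal Z=\{z\ge1:\ J(z)=0,\ \sqrt{D(z)}\le r_0/2\}.$$
For $z\in\mathcal Z$, the interval $[z-h,z+h]$ lies in $(1,\nu/2)$, and $|J(\omega)|\asymp|\omega-z|$ on it. So the points of $\mathcal Z$ are more than $h$ apart, and on this interval
$$\sqrt{D(\omega)}\asymp\sqrt{D(z)}+|\omega-z|,\qquad|1-\varphi(\omega)|\asymp D(z)+|\omega-z| .\tag{19}$$

The bounds on $J$ and $J'$ also provide a constant $r_1>0$ with the following property:

$(*)$ If $\omega\ge1$ and $\sqrt{D(\omega)}\le r_1$, then some $z\in\mathcal Z$ satisfies $|\omega-z|\le3\sqrt{D(\omega)}<h/2$ and $D(z)\le CD(\omega)$.

Put $R_\lambda=\nu+\sum_{z\in\mathcal Z}(D(z)+\lambda)^{-1}$. Integrate (19) within distance $h/2$ of each $z$, and use $D\ge r_1^2$ elsewhere. For $0\le\lambda\le1$ this gives
$$R\asymp R_0,\qquad\int_1^\nu\frac{d\omega}{(|1-\varphi(\omega)|+\lambda)^2}\asymp R_\lambda .\tag{20}$$
Since $D(z)\gtrsim z^2/\nu^2$ and $\mathcal Z$ is $h$-separated, we obtain $\nu\lesssim R\lesssim\nu^2$.

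*Upper bounds.* By (5), for $\operatorname{Im}\omega\ge0$ and $\omega\ne0$,
$$\hat q(\omega):=\int_0^\infty e^{i\omega t}q(t)\,dt=\frac\nu{(\nu-i\omega)(1-\varphi(\omega))}+\frac1{i\omega m}.\tag{21}$$
For real $|\omega|\le1$ we have $|1-\varphi|\gtrsim|\omega|$ and $1-\varphi=-i\omega m+O(\omega^2)$, so $\hat q=O(1)$. For real $|\omega|\ge\nu$ we have $|\hat q|\lesssim\nu/|\omega|$. Plancherel's theorem and (20) give $\int q^2\lesssim R$.

Similarly, (19) gives
$$\int|\hat q|^{4/3}\lesssim\nu+\sum_{z\in\mathcal Z}D(z)^{-1/3}\lesssim\nu+\sum_{z\in\mathcal Z}(\nu/z)^{2/3}\lesssim\nu .$$
The Hausdorff–Young inequality yields $\int q^4\lesssim\nu^3$.

*Lower bound.* We have $|\varphi(\omega+i\lambda/2)-\varphi(\omega)|\le\lambda$. Plancherel's theorem, (20) and (21) give
$$\int_0^\infty e^{-\lambda t}q^2\ge cR_\lambda-C\gtrsim R_\lambda .\tag{22}$$

It remains to compare $R_\lambda$ with $R$. Let $z_1<\dots<z_N$ be the points of $\mathcal Z$ with $D(z)\le r^2$, where $N=N(r)$. For an integer $j\ge1$, consider the $jN$ numbers $iz_N+z_k$ with $0\le i<j$ and $1\le k\le N$. They are $h$-separated, and $\sqrt D\le jr$ at each of them by subadditivity. Hence $(*)$ gives $N(Cjr)\ge jN(r)$ whenever $jr\le r_1$. Together with monotonicity, this yields
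$$N(r)\lesssim(r/s)\,N(s),\qquad0<r\le s\le1 .$$

Take $s=\sqrt\lambda$. By (20), $N(r)=0$ for $r<c/\sqrt R$. Also $N(s)\le2\lambda R_\lambda$. Therefore
$$\sum_{D(z)\le\lambda}\frac1{D(z)}=\frac{N(s)}{s^2}+2\int_0^s\frac{N(r)}{r^3}\,dr\lesssim R_\lambda\big(1+\sqrt{\lambda R}\big).$$
The remaining terms of $R_0$ sum to at most $2R_\lambda$. So $R\lesssim R_\lambda(1+\sqrt{\lambda R})$, which implies $1+\lambda R_\lambda\gtrsim\sqrt{\lambda R}$. Now use (22). ∎

### B. Proof of Lemma II.2

Consider the walk $s\mapsto s'=s-\xi\operatorname{sgn}s$. It describes the difference between the next activation times of two isolated nodes, and is a signed version of the reflected random walk [13]. Let $\mathsf M$ be the measure on pairs $(s,s')$ obtained by taking one step from the measure $\Phi(|s|)\,ds$.

We decompose $\mathsf M$ into short cycles and solve a Poisson equation for the walk. The use of short cycles to bound a non-symmetric form by energies follows [14], [15].

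*Cycle decomposition.* Write $\Phi(|s|)=\mathbb P(|s|<\xi')$, with $\xi'$ an independent copy of $\xi$. Let $a<b$ be the ordered values of $\xi,\xi'$. By symmetry, $\mathsf M$ is half the expectation of the following measure: steps of length $a$ from Lebesgue measure on $(-b,b)$, plus steps of length $b$ from Lebesgue measure on $(-a,a)$.

For each $s\in(-a,0)$, put $j=\lfloor(s+b)/a\rfloor$ and form two closed cycles starting at $s$:

- one step $+a$, then one step $-a$;
- one step $+b$, then $j$ steps $-a$, then one step $-b$, then $j$ steps $+a$.

The first family uses the steps of length $a$ from $(-a,a)$. In the second family, the starting points of the four kinds of steps cover $(-a,0)$, $(a,b)$, $(0,a)$ and $(-b,-a)$ respectively, each exactly once up to null sets. So the cycles exhaust the measure. In particular, $\mathsf M$ has equal marginals.

*Poisson equation.* For $\eta>0$ put $u_\eta(t)=e^{-\eta t}u(t)$ and $K_\eta(s)=\int u_\eta(t)u_\eta(t+s)\,dt$. This function is even. By (5), for $s>0$,
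$$K_\eta(s)=\nu e^{-(\nu+\eta)s}\int_0^\infty u_\eta(t)e^{-(\nu+\eta)t}dt+\mathbb E\big[e^{-\eta\xi}K_\eta(s-\xi)\big].\tag{23}$$
As $\eta\downarrow0$, the function $K_\eta-1/(2\eta m^2)$ converges to the even function given for $s\ge0$ by
$$K(s)=\int_0^\infty q(t)q(t+s)\,dt+\frac1m\int_0^\infty q+\frac1m\int_s^\infty q-\frac s{2m^2}.$$
For fixed $F$ and $\nu$, the convergence is dominated by a multiple of $1+|s|$. Lemma II.1 and (6) give $|K(s)|\lesssim R+|s|$.

Passing to the limit in (23), we obtain
$$K(s)-\mathbb EK(s')=f(s):=\chi\nu e^{-\nu|s|}-\frac1{2m},\qquad\chi=\frac1{2(1-\mathbb Ee^{-\nu\xi})}=\frac12+O(e^{-c\nu}).$$
Since the marginals of $\mathsf M$ agree,
$$\int\big(K(s)-K(s')\big)^2d\mathsf M=2\int K(s)f(s)\Phi(|s|)\,ds\lesssim R .\tag{24}$$

*Testing against $g$.* We have
$$\int g(s)f(s)\Phi(|s|)\,ds=\int g(s)\big(K(s)-K(s')\big)\,d\mathsf M .$$
Cycles with $b>2\ell_+$ contribute $O(e^{-c\nu})$, because $R\lesssim\nu^2$ and $b>2\ell_+$ requires a back-off longer than $\ell_+$.

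All other cycles lie in $W$ and have at most $2+4\ell_+/\ell_-$ steps. The increments of $K$ around a cycle sum to zero, so we may subtract from $g$ its value at the starting point. The contribution of the cycle is then at most the total variation of $g$ around it times that of $K$. The Cauchy–Schwarz inequality and (24) bound the total by $C\sqrt{R\,\mathcal E(g)}$.

Now $(\zeta-\zeta')/\nu$ has density $\frac\nu2e^{-\nu|s|}$, and $\Phi=1$ on $[0,\ell_-)$. Consequently
$$\Big|\mathbb E\,g\Big(\frac{\zeta-\zeta'}\nu\Big)-\frac1{2m}\int g(s)\Phi(|s|)\,ds\Big|\lesssim\sqrt{R\,\mathcal E(g)}+e^{-c\nu}.\tag{25}$$

*Passing to one-sided averages.* First,
$$\frac1{2m}\int g(s)\Phi(|s|)\,ds-\frac1m\int_0^\infty g\,\Phi=\frac1{2m}\,\mathbb E\int_{-\xi}^0\big(g(s)-g(s+\xi)\big)\,ds ,$$
which is $O(\sqrt{\mathcal E(g)}+e^{-c\nu})$.

Second, put $s_0=-\ell-\zeta'/\nu$, $\xi_1=\ell+\zeta/\nu$ and $\xi_2=\ell+(\zeta+\zeta')/\nu$. Then $s_0+\xi_1=(\zeta-\zeta')/\nu$ and $s_0+\xi_2=\zeta/\nu$. Each pair $(s_0,\xi_i)$ has law at most $\nu\,ds\otimes\mathbb P(\xi\in\cdot)$. For $i=2$ this holds because $(\zeta',\zeta+\zeta')$ has density $e^{-t}$ at points $(r,t)$ with $0<r<t$.

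The three points $s_0$, $s_0+\xi_1$ and $s_0+\xi_2$ lie in $W$ except with probability $O(e^{-c\nu})$. Hence
$$\Big|\mathbb E\,g(\zeta/\nu)-\mathbb E\,g\Big(\frac{\zeta-\zeta'}\nu\Big)\Big|\le2\sqrt{\nu\,\mathcal E(g)}+O(e^{-c\nu}).$$
Since $\nu\lesssim R$, these two estimates and (25) prove the lemma. ∎
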